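\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{asp}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{A Short Convergence Proof for Bearing-only Formation Control on Ordered Leader-First Follower Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Shi and Zelazo on bearing-only formation control over ordered leader-first follower (LFF) graphs. The target is assumed realizable, with two non-parallel target bearings at every agent after the first two. We show that the formation converges exponentially unless the first follower starts at the leader or with its bearing exactly reversed. The proof rests on one scalar differential inequality for the distance from an agent to its target position. It needs no classification of equilibria, no instability analysis, and no cascade theorem. It covers collision-free trajectories, as in the original result, and also generalized solutions that continue through collisions.
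\end{abstract}

\section{Introduction}

In bearing-only formation control, a team of agents must assume a prescribed shape while measuring only the directions to their neighbors. Zhao and Zelazo \cite{ZZ} solved this problem almost globally for infinitesimally bearing rigid targets with undirected sensing, using a control built from orthogonal projections. Sensing is often one-way, however, and the symmetry used in their analysis is then lost.

Much of the progress on directed sensing concerns acyclic graphs. Trinh et al.\ \cite{LFF} proved almost global convergence of the projection control on \emph{leader-first follower} (LFF) graphs, where each agent after the first two senses exactly two earlier agents. Other controllers on acyclic graphs are treated in \cite{KT,TA}, and recently in \cite{BTBH} under persistence of excitation. The work closest to this paper is that of Shi and Zelazo \cite{SZ}, who allow two \emph{or more} earlier neighbors and call the resulting graphs \emph{ordered LFF graphs}. Their main result \cite[Theorem~2]{SZ} is that, for a realizable target satisfying a non-collinearity condition and in the absence of collisions, the projection control converges exponentially from almost every initial condition.

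The proof in \cite{SZ} passes through seven lemmas, two propositions, and an auxiliary theorem. It freezes the neighbors of a follower, determines the equilibria of the frozen system, and shows that the desired equilibrium is stable and a reflected one is unstable. The subsystems are then joined by a cascade theorem \cite{SS}. A global cascade argument requires bounded trajectories and does not itself give a rate, so both must be established while the neighbors are still moving. The same obstacle is noted in \cite[Remark~2]{TA}, where a finite-time controller is used to get past it.

The contribution of this paper is a proof in which the neighbors are never frozen. The distance $r_i$ from agent $i$ to its target position satisfies
\[
\dot r_i\le -a_i r_i+w_i,\qquad a_i\ge 0,
\]
where $w_i$ is a fixed linear combination of the errors of its neighbors. We use this inequality twice. Dropping the first term shows that $r_i$ is bounded. Boundedness then keeps $a_i$ away from zero for large times, and exponential decay follows. The same inequality also handles the first follower. At no extra cost, the argument weakens the non-collinearity condition, identifies the exceptional initial conditions exactly, and tolerates collisions.

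Several ingredients are borrowed. The induction over agents and the invariant sphere of the first follower are from \cite{LFF}. The projection identities are standard \cite{ZZ}, and they are applied to the position error of a follower with correctly placed neighbors in \cite{LFF}, \cite[Lemma~1]{TA}, and \cite[Theorem~1]{SZ}. Obtaining boundedness from an integrable input is a familiar idea in the study of cascades \cite{PL,AAS}. What we add is the observation that, for the unsquared error, these identities give both boundedness and decay directly, with moving neighbors.

Section~\ref{sec:bofc} states the model. Section~\ref{sec:proof} contains the proof, first for one follower and then for ordered LFF graphs. Section~\ref{sec:example} gives an example in which collisions occur, and Section~\ref{sec:conclusion} offers closing remarks.

\paragraph*{Notations}
We work in $\R^{\mathrm d}$, $\mathrm d\ge2$, with Euclidean norm $\|\cdot\|$. For $x\neq0$, the matrix $P_x=I-xx^T/\|x\|^2$ is the orthogonal projection onto $x^\perp$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite, and $\lambda_{\min}(A)$ is the least eigenvalue of $A$. Two unit vectors are \emph{parallel} if they are equal or opposite. A function $f$ on $[0,\infty)$ \emph{decays exponentially} if there are $C,\mu>0$ with $\|f(t)\|\le Ce^{-\mu t}$ for all $t$.

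\section{Bearing-Only Formation Control}\label{sec:bofc}

This section recalls the bearing-only formation control (BOFC) setting and specifies what we mean by a solution.

\subsection{BOFC for Directed Graphs}

Consider $n\ge2$ agents with positions $p_i\in\R^{\mathrm d}$, stacked into a configuration $p$. Sensing is described by a directed graph $\mathcal G=(\{1,\dots,n\},\mathcal E)$, and $\N_i=\{j: ij\in\mathcal E\}$ is the set of neighbors of agent $i$. The length of an edge $ij$ and, when this length is nonzero, its bearing are
\[
d_{ij}=\|p_j-p_i\|,\qquad g_{ij}=(p_j-p_i)/d_{ij}.
\]
A \emph{target formation} $(\mathcal G,g^*)$ assigns a unit vector $g^*_{ij}$ to each edge.

\begin{definition}
A \emph{realization} of $(\mathcal G,g^*)$ is a configuration $p^*$ such that $p_j^*-p_i^*=d^*_{ij}g^*_{ij}$ with $d^*_{ij}>0$ for all $ij\in\mathcal E$. The target is \emph{realizable} if it has a realization.
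\end{definition}

Translations and positive scalings of a realization are again realizations. The closed-loop system studied in \cite{LFF,SZ} is
\begin{equation}\label{eq:sys}
\dot p_i=-\sum_{j\in\N_i}P_{ij}\,g^*_{ij},\qquad i=1,\dots,n,
\end{equation}
where $P_{ij}=P_{g_{ij}}$.

\subsection{Solutions and Collisions}

The matrix $P_{ij}$ is undefined when $p_i=p_j$, and \cite[Remark~1]{SZ} assumes that this never happens. Our proof is the same with or without that assumption, so we use the following wider notion. Generalized solutions were used for a different bearing controller in \cite{KT}.

\begin{definition}\label{def:sol}
A \emph{solution} is a Lipschitz curve $p:[0,\infty)\to\R^{\mathrm dn}$ satisfying \eqref{eq:sys} for almost every $t$, where, at times when $p_i=p_j$, the matrix $P_{ij}$ may be any symmetric matrix with $0\preceq P_{ij}\preceq I$.
\end{definition}

Since the speeds in \eqref{eq:sys} are bounded, every collision-free trajectory is a solution. Whether or not $p_i=p_j$, we have $0\preceq P_{ij}\preceq I$ and, for every unit vector $v$,
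\begin{align}
P_{ij}(p_j-p_i)&=0,\label{eq:kill}\\
d_{ij}^2\;v^TP_{ij}v&=\|P_v(p_j-p_i)\|^2.\label{eq:swap}
\end{align}
Indeed, both sides of \eqref{eq:swap} equal $d_{ij}^2-(v^T(p_j-p_i))^2$.

\begin{remark}
Definition~\ref{def:sol} describes a differential inclusion whose right-hand side is bounded and has closed graph and nonempty convex values. Any such inclusion has a solution on $[0,\infty)$ from every initial point \cite[\S7]{Fil}. The convergence proof does not use this fact, nor does it require solutions to be unique.
\end{remark}

\section{A Direct Proof for the Ordered LFF Structure}\label{sec:proof}

We first show that a single follower inherits exponential convergence from its neighbors. The main theorem then follows by induction.

\subsection{BOFC with One Follower and Moving Leaders}

Fix a realization $p^*$ and write
\[
e_k=p_k-p_k^*,\qquad r_k=\|e_k\|,\qquad e_k=r_kv_k,
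\]
where $v_k$ is a unit vector, chosen arbitrarily when $r_k=0$. For every edge,
\begin{equation}\label{eq:edge}
p_j-p_i=d^*_{ij}g^*_{ij}+e_j-e_i.
\end{equation}
In this subsection only one agent $i$ needs to obey \eqref{eq:sys}. Its neighbors may follow arbitrary continuous paths.

\begin{lemma}\label{lem:key}
For almost every $t$,
\begin{equation}\label{eq:key}
\dot r_i\le-a_ir_i+w_i,
\end{equation}
where
\[
a_i=\sum_{j\in\N_i}\frac{v_i^TP_{ij}v_i}{d^*_{ij}}\ge0,
\qquad
w_i=\sum_{j\in\N_i}\frac{r_j}{d^*_{ij}}.
\]
\end{lemma}

\begin{proof}
Applying $P_{ij}$ to \eqref{eq:edge} and using \eqref{eq:kill} gives $P_{ij}g^*_{ij}=P_{ij}(e_i-e_j)/d^*_{ij}$. The function $r_i$ is Lipschitz, hence differentiable almost everywhere. Where $r_i>0$,
\[
\dot r_i=v_i^T\dot p_i=-a_ir_i+\sum_{j\in\N_i}\frac{v_i^TP_{ij}e_j}{d^*_{ij}}\le -a_ir_i+w_i.
\]
Where $r_i=0$, it is at a minimum, so $\dot r_i=0\le w_i$.
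\end{proof}

\begin{proposition}\label{prop:step}
Suppose that two of the target bearings $g^*_{ij}$, $j\in\N_i$, are not parallel. If $r_j$ decays exponentially for every $j\in\N_i$, then so does $r_i$, whatever the initial position $p_i(0)$.
\end{proposition}

\begin{proof}
By hypothesis, $w_i\le Ce^{-\mu t}$ for some $C,\mu>0$. Since $a_i\ge0$, integrating \eqref{eq:key} gives $r_i\le r_i(0)+C/\mu$. Hence there is a $D>0$ with $d_{ij}(t)\le D$ for all $t$ and all $j\in\N_i$.

Now use \eqref{eq:swap}, \eqref{eq:edge}, and $P_{v_i}e_i=0$ to get
\[
D^2\,v_i^TP_{ij}v_i\ge\|P_{v_i}(d^*_{ij}g^*_{ij}+e_j)\|^2 .
\]
Since $e_j\to0$, it follows that
\begin{equation}\label{eq:liminf}
\liminf_{t\to\infty}a_i\ge\frac1{D^2}\min_{\|v\|=1}\sum_{j\in\N_i}d^*_{ij}\|P_vg^*_{ij}\|^2>0.
\end{equation}
The minimum is positive because no unit vector is parallel to all of the $g^*_{ij}$.

Choose $c\in(0,\mu)$ with $a_i\ge c$ for all large $t$. For almost all such $t$, \eqref{eq:key} gives $\frac{d}{dt}(e^{ct}r_i)\le Ce^{-(\mu-c)t}$. The right-hand side is integrable, so $e^{ct}r_i$ is bounded.
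\end{proof}

The one-follower, many-leader system of \cite{SZ} is the special case $w_i\equiv0$.

\begin{remark}
The matrix $\sum_jP_{ij}/d^*_{ij}$ is singular whenever agent $i$ sees all its neighbors along one line. This causes no difficulty, because \eqref{eq:liminf} tests the matrix only in the direction $v_i$ of the error. Geometrically, the line through $p_i$ and $p_i^*$ cannot pass close to all the neighbors once they are near their targets.
\end{remark}

\subsection{BOFC with Ordered LFF Graphs}

We now turn to the graphs introduced in \cite{SZ}.

\begin{definition}
The graph $\mathcal G$ is an \emph{ordered LFF graph} if $\N_1=\emptyset$, $\N_2=\{1\}$, and, for each $i\ge3$, the set $\N_i\subseteq\{1,\dots,i-1\}$ has at least two elements. Agent~$1$ is the \emph{leader} and agent~$2$ the \emph{first follower}.
\end{definition}

\begin{asp}\label{asp}
The target $(\mathcal G,g^*)$ is realizable, and every agent $i\ge3$ has two non-parallel target bearings.
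\end{asp}

This is implied by \cite[Assumption~2]{SZ}, which asks that \emph{every} pair of target bearings at an agent be non-parallel. Conditions of the weaker kind also appear in \cite{TA,SZZ}.

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be an ordered LFF graph and let Assumption~\ref{asp} hold. Let $p$ be any solution of \eqref{eq:sys} with
\begin{equation}\label{eq:init}
p_2(0)\ne p_1(0),\qquad g_{21}(0)\ne-g^*_{21}.
\end{equation}
Let $p^*$ be a realization, translated and scaled so that $p_1^*=p_1(0)$ and $d^*_{21}=d_{21}(0)$. Then $p(t)-p^*$ decays exponentially.
\end{theorem}

\begin{proof}
The leader is at rest, so $r_1\equiv0$.

Put $\ell=d_{21}(0)$. By \eqref{eq:kill}, the velocity $\dot p_2$ is orthogonal to $p_2-p_1$. Thus $d_{21}\equiv\ell$ and $e_2=\ell(g^*_{21}-g_{21})$, and \eqref{eq:init} gives $r_2(0)<2\ell$. When $r_2>0$, expanding $\|e_2+\ell g_{21}\|^2=\ell^2$ yields $v_2^Tg_{21}=-r_2/(2\ell)$, so
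\begin{equation}\label{eq:a2}
a_2=\frac1\ell\Big(1-\frac{r_2^2}{4\ell^2}\Big).
\end{equation}
Since $w_2=0$, Lemma~\ref{lem:key} shows that $r_2$ is non-increasing. Hence $\dot r_2\le-cr_2$ almost everywhere, where $c>0$ is the right-hand side of \eqref{eq:a2} at $t=0$. So $r_2$ decays exponentially.

Every neighbor of an agent has a smaller index than that agent. Applying Proposition~\ref{prop:step} to $i=3,\dots,n$ in turn completes the proof.
\end{proof}

Condition \eqref{eq:init} fails only when $p_2(0)-p_1(0)$ lies on the ray $\{sg^*_{21}:s\ge0\}$. As $\mathrm d\ge2$, these initial conditions form a set of measure zero, so Theorem~\ref{thm:main} contains \cite[Theorem~2]{SZ}. None of them can be admitted, since from each of them the first follower never moves.

The bearings are smooth functions of $p$ near $p^*$, so they are eventually defined and converge exponentially to $g^*$. The normalized realization $p^*$ is also unique: any other one is a constant solution satisfying \eqref{eq:init}, and so must converge to $p^*$.

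Although it is not needed for the theorem, inequality \eqref{eq:key} also gives stability and an explicit exponent. Define $\lambda=\min_{i\ge2}\lambda_i$, where
\[
\lambda_2=\frac1{d^*_{21}},\qquad
\lambda_i=\lambda_{\min}\Big(\sum_{j\in\N_i}\frac{P_{g^*_{ij}}}{d^*_{ij}}\Big),\quad i\ge3 .
\]
Under Assumption~\ref{asp}, the projections in each sum have no common null vector, so $\lambda>0$.

\begin{cor}\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:main}, $\|p(t)-p^*\|=O(e^{-\mu t})$ for every $\mu\in(0,\lambda)$. Moreover, $p^*$ is locally exponentially stable within the invariant set $\mathcal S=\{p: p_1=p_1^*,\ d_{21}=d^*_{21}\}$.
\end{cor}

\begin{proof}
Fix $\nu\in(\mu,\lambda)$. By \eqref{eq:a2} and the continuity of $P_{ij}$ at $p^*$, there is a neighborhood $U$ of $p^*$ in $\mathcal S$ on which $a_ir_i\ge\nu r_i$ for all $i$. For $0<\varepsilon\le1$, the function $V=\sum_i\varepsilon^ir_i$ is a norm of $p-p^*$, and $\varepsilon^ir_j\le\varepsilon V$ whenever $j<i$. While $p\in U$, Lemma~\ref{lem:key} therefore gives
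\[
\dot V\le-\Big(\nu-\varepsilon\sum_{ij\in\mathcal E}\frac1{d^*_{ij}}\Big)V\le-\mu V
\]
almost everywhere, provided $\varepsilon$ is small. A small sublevel set of $V$ in $\mathcal S$ lies in $U$, so it is invariant and $V$ decays there at rate $\mu$. By Theorem~\ref{thm:main}, the solution eventually enters this set.
\end{proof}

\begin{remark}
Because speeds are bounded, for $n\ge3$ no estimate $\|p(t)-p^*\|\le Ke^{-\mu t}\|p(0)-p^*\|$ can hold with the same $K,\mu>0$ for all initial conditions satisfying \eqref{eq:init}. Exponential convergence must therefore be understood with a constant that depends on the trajectory, as it is here.
\end{remark}

\begin{remark}
For a fixed $p^*$, adding an edge $ij$ with $j<i$ adds a positive semi-definite term to the matrix defining $\lambda_i$, so it cannot decrease $\lambda$. We do not claim the strict improvement stated in \cite[Corollary~2]{SZ}, which is separate from the main theorem. In particular, added edges do not affect the first follower.
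\end{remark}

\section{An Illustrative Example}\label{sec:example}

We show that collisions can occur from a nonempty open set of initial conditions. They cannot be absorbed into the words ``almost all,'' and one must either assume them away, as in \cite{SZ}, or continue through them, as in Definition~\ref{def:sol}.

Take three agents in the plane with edges $21$, $31$, and $32$. Let the target bearings be those of the triangle whose vertices $1,2,3$ are at $(0,1)$, $(\sqrt3/2,-1/2)$, and $(0,0)$. Write $u=g^*_{31}=(0,1)$ and $\gamma=u^Tg_{31}$. For small $\eta>0$, consider the initial conditions with
\[
\|p_2-p_1-(1,0)\|<\eta,\qquad 0<d_{31}<\eta,\qquad \gamma>\tfrac12 .
\]
Suppose that there is no collision during $[0,8\eta]$. All speeds are at most $2$, so $g_{32}=(1,0)+O(\eta)$ on this interval. For small $\eta$ we then have $P_{32}g^*_{32}=-u/2+\delta$ with $\|\delta\|\le1/8$, and
\[
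\tfrac{d}{dt}(p_1-p_3)=P_{31}u-u/2+\delta.
\]
Taking the components along and orthogonal to $g_{31}$ gives
\[
\dot d_{31}\le-\frac\gamma2+\frac18,\qquad
d_{31}\dot\gamma\ge\frac{1-\gamma^2}2-\frac18 .
\]
The second inequality gives $\dot\gamma>0$ at $\gamma=1/2$, so $\gamma$ stays above $1/2$. The first then gives $\dot d_{31}\le-1/8$, and hence $d_{31}(8\eta)<0$, which is impossible.

Every one of these initial conditions thus leads to a collision. They all satisfy \eqref{eq:init}, since $g_{21}(0)$ is close to $(-1,0)$ while $g^*_{21}=(-1/2,\sqrt3/2)$. By Theorem~\ref{thm:main}, every continuation allowed by Definition~\ref{def:sol} still converges exponentially to the target.

\section{Conclusion}\label{sec:conclusion}

For realizable targets with two non-parallel bearings at each agent after the first two, almost global exponential convergence on ordered LFF graphs follows from one scalar inequality and an induction over the agents. Lemma~\ref{lem:key} holds on every directed graph, but the induction needs the ordering to ensure that each input $w_i$ decays. Finding a substitute for this step on graphs with directed cycles is a natural direction for further work.

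\begin{thebibliography}{99}

\bibitem{ZZ}
S.~Zhao and D.~Zelazo, ``Bearing rigidity and almost global bearing-only formation stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~5, pp.~1255--1268, 2016.

\bibitem{LFF}
M.~H. Trinh, S.~Zhao, Z.~Sun, D.~Zelazo, B.~D.~O. Anderson, and H.-S. Ahn, ``Bearing-based formation control of a group of agents with leader-first follower structure,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~2, pp.~598--613, 2019.

\bibitem{KT}
A.~Karimian and R.~Tron, ``Bearing-only consensus and formation control under directed topologies,'' arXiv:1910.00183, 2019.

\bibitem{TA}
M.~H. Trinh and H.-S. Ahn, ``Finite-time bearing-based maneuver of acyclic leader-follower formations,'' arXiv:2106.00951, 2021.

\bibitem{BTBH}
T.~Bouazza, Z.~Tang, S.~Berkane, and T.~Hamel, ``Leader-follower formation control with prescribed convergence rates under bearing persistence of excitation,'' arXiv:2609.19106, 2026.

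\bibitem{SZ}
J.~Shi and D.~Zelazo, ``Extending the leader-first follower structure for bearing-only formation control on directed graphs,'' arXiv:2501.12355, 2025.

\bibitem{SS}
P.~Seibert and R.~Suarez, ``Global stabilization of nonlinear cascade systems,'' \emph{Systems \& Control Letters}, vol.~14, no.~4, pp.~347--352, 1990.

\bibitem{PL}
E.~Panteley and A.~Lor\'ia, ``Growth rate conditions for uniform asymptotic stability of cascaded time-varying systems,'' \emph{Automatica}, vol.~37, no.~3, pp.~453--460, 2001.

\bibitem{AAS}
M.~Arcak, D.~Angeli, and E.~Sontag, ``A unifying integral ISS framework for stability of nonlinear cascades,'' \emph{SIAM J. Control Optim.}, vol.~40, no.~6, pp.~1888--1904, 2002.

\bibitem{Fil}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Dordrecht: Kluwer, 1988.

\bibitem{SZZ}
Z.~Sun, S.~Zhao, and D.~Zelazo, ``Characterizing bearing equivalence in directed graphs,'' arXiv:2303.05576, 2023.

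\end{thebibliography}

\end{document}
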